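# WHEN MEMORY HELPS IN DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In dynamic programming the present state is supposed to carry everything that matters about the past. Blackwell [3, Example 3] found that for Borel plans this can fail. He gave a plan which uses an earlier state, and of which every stationary plan falls short, somewhere, by a fixed amount. He also showed that this cannot happen with countably many acts, and Strauch [17] showed that it is always enough to remember the initial state. Later work has avoided the difficulty by assuming continuity and compactness [11], by admitting plans that are not Borel [5], [15], or by neglecting a null set of initial states [14]. We keep Borel plans, arbitrary bounded Borel rewards and all initial states, and ask which *laws of motion* allow the phenomenon.

A law of motion $q$ gives the distribution $q(\cdot\mid s,a)$ of the next state when act $a$ is used in state $s$. In Blackwell's example the acts influence only the reward, so we allow such acts to be adjoined to any system. We call $q$ *adequate* if, whatever acts of this kind are adjoined, and whatever the reward and discount factor, every plan is dominated within any $\epsilon>0$, at all initial states, by a stationary plan. The only sufficient condition on the law alone that we have met is that all the $q(\cdot\mid s,a)$ have densities with respect to one measure. Its sufficiency follows readily from [3, Theorem 6].

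We prove the following.

(1) *Adequacy is decided in one day.* It is equivalent to a selection property of the one-day transitions, in which neither reward nor discount factor appears. (Theorem 1).

(2) *A countable chain condition is sufficient.* Call a Borel set of states opaque if, on arriving in it, you cannot almost surely narrow yesterday's state to a countable list. If no stationary plan has uncountably many disjoint opaque sets, $q$ is adequate. (Theorem 2).

(3) *A condition on posterior distributions is necessary.* If $q$ is adequate, there is one probability $\lambda$ such that, for every prior on yesterday's state and act, the posterior of yesterday's state is purely atomic almost surely on each $\lambda$-null set. The converse is false. (Theorem 3, Example 1).

(4) *For laws built from atoms and densities, in the sense of Section 7, both conditions are necessary and sufficient.* In particular, a law with discrete transition probabilities is adequate if and only if only countably many states can be reached in one day from uncountably many states. (Theorem 4).

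(5) *Singular continuous laws can be adequate.* Every rotation-invariant random walk in $R^d$, $d\ge3$, is adequate. The walk whose step is uniform on a circle is adequate in the plane, but not in $R^3$. (Theorem 6, Example 3).

(6) *A random walk whose step is a convergent sum of independent discrete terms is adequate if and only if the step is not singular continuous.* A walk that can be steered by uncountably many displacements is adequate if and only if its step has a density. (Theorem 6).

For a deterministic motion without control, the condition in (4) is the one by which Purves [13] characterized the Borel functions that carry Borel sets to Borel sets. Theorems 2 and 3 are stochastic counterparts of the two halves of his theorem. For arbitrary laws a gap remains between them: we do not know whether the chain condition is necessary.

**2. Kernels and selection theorems.** Borel sets are Borel subsets of complete separable metric spaces. $P(X)$ is the set of probabilities on $X$, and $M(X)$ the set of bounded Borel functions. A *kernel* $k$ from $X$ to $Y$ assigns to each $x$, in a Borel way, a measure $k(\cdot\mid x)$ on $Y$ of mass at most 1. For a finite measure $p$ on $X$, $pk$ is the measure $p(dx)k(dy\mid x)$ on $X\times Y$. The marginals of a measure $m$ on $X\times Y$ are $m_1,m_2$. The norm of a signed measure is its total variation, and $\Delta=\{0,1\}^{\mathbb N}$.

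We use the following facts from [9]. In the first two, $B\subset X\times Y$ is Borel and $B^y=\{x:(x,y)\in B\}$.

(A) (Lusin–Novikov, 18.10). If every $B^y$ is countable, there are Borel $\varphi_n:Y\to X$ with $B^y\subset\{\varphi_1(y),\varphi_2(y),\dots\}$ for all $y$.

(B) (Jankov–von Neumann, 18.1). There is a $\psi:Y\to X$, measurable for the $\sigma$-field generated by the analytic sets, with $\psi(y)\in B^y$ whenever $B^y\neq\emptyset$.

(C) (Szpilrajn-Marczewski, 29.13). Let $\mathcal A$ be a $\sigma$-field on $Y$. Suppose each $E\subset Y$ lies in some $E^*\in\mathcal A$ such that every member of $\mathcal A$ contained in $E^*\setminus E$ has all its subsets in $\mathcal A$. Then $\mathcal A$ is closed under the Souslin operation.

(D) Every Borel set is a one-to-one continuous image of a closed subset of $\mathbb N^{\mathbb N}$. Every uncountable Borel set is Borel isomorphic to $\Delta$. Every uncountable analytic set contains a copy of $\Delta$.

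We fix a Borel set $F\subset\Delta\times\Delta$ whose projection $F_1$ on the first coordinate is not Borel.

A kernel $k$ is *retraceable* if for every Borel $B\subset X\times Y$ there is a Borel $\varphi:Y\to X$ such that

$$k(\{y:(x,y)\in B,\ (\varphi(y),y)\notin B\}\mid x)=0\quad\text{for all }x.\tag{1}$$

Thus someone who sees only $y$ can name a substitute for $x$ which is almost surely as good as $x$ for the purpose $B$.

A Borel set $N\subset Y$ is *transparent* for $k$ if there are Borel $\varphi_n:Y\to X$ such that, for every $x$,

$$x\in\{\varphi_1(y),\varphi_2(y),\dots\}\quad\text{for }k(\cdot\mid x)\text{-almost all }y\in N.$$

Otherwise $N$ is *opaque*. Countable unions and Borel subsets of transparent sets are transparent. A set transparent for each of countably many kernels is transparent for any kernel bounded by their sum. We say $k$ satisfies the *chain condition* if every family of disjoint opaque sets is countable. This holds, in particular, if all null Borel sets of some $\sigma$-finite measure are transparent.

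**3. Plans and adequate laws.** We follow the notation of [3]. The states and acts form non-empty Borel sets $S,A$, and $q$ is a probability kernel from $S\times A$ to $S$. The reward $r$ is in $M(S\times A\times S)$, and $0\le\beta<1$. A *plan* $\pi=(\pi_1,\pi_2,\dots)$ chooses each act by a probability kernel from the histories to $A$. Its expected discounted reward, as a function of the initial state, is $I(\pi)$. The part earned in the first $n$ days is $I_n(\pi)$.

A *rule* is a Borel $f:S\to A$. It defines the stationary plan $f^{(\infty)}$, the kernel $q_f(\cdot\mid s)=q(\cdot\mid s,f(s))$, and the operator

$$T_fu(s)=\int[r(s,f(s),s')+\beta u(s')]\,q_f(ds'\mid s).$$

We need two results from [3].

(E) (Lemma of Section 2). For $u\in M(S\times A)$ and any probability kernel $\pi_1$ from $S$ to $A$, there is a rule $f$ with $u(s,f(s))\ge\int u(s,a)\pi_1(da\mid s)$ for all $s$.

(F) (Theorems 4, 5, 6(a)). For a non-empty countable set $\mathcal F$ of rules, $\sup_{f\in\mathcal F}T_f$ is a monotone contraction of $M(S)$. If $u_{\mathcal F}$ is its fixed point and $\epsilon>0$, some stationary plan has return at least $u_{\mathcal F}-\epsilon$ everywhere.

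To *adjoin* a non-empty Borel set $C$ is to replace $A$ by $A\times C$ and put $q(\cdot\mid s,a,c)=q(\cdot\mid s,a)$. The reward may depend on $c$. The law $q$ is *adequate* if, for every $C,r,\beta$, every plan $\pi$ and every $\epsilon>0$, some stationary plan has return at least $I(\pi)-\epsilon$ at all states. When $C$ is a single point we have the original problem. By [3, Theorem 6(a)], the definition is unchanged if Markov plans replace stationary ones.

**4. Reduction to one day.**

THEOREM 1. *The following are equivalent.*

(a) *$q$ is adequate.*

(b) *The requirement in the definition of adequacy holds for $C=S$ and one $\beta\in(0,1)$.*

(c) *$q_f$ is retraceable for every rule $f$.*

PROOF. That (a) implies (b) is trivial.

Assume (c). Adjoining $C$ produces no new kernels $q_f$, so we may write $A$ for $A\times C$. We may also suppose $r\ge0$. Let $\mathcal U$ consist of the non-negative $u\in M(S)$ such that $u\le u_{\mathcal F}$ for some countable $\mathcal F$. Since $u_{\mathcal F}$ increases with $\mathcal F$, the class $\mathcal U$ is closed under countable suprema and under each $T_f$. By (F) it suffices to show $I_n(\pi)\in\mathcal U$ for all $n$ and $\pi$. This is clear for $n=0$. Suppose it true for $n$.

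Let $\pi_{sa}$ be the continuation of $\pi$ after a first day with state $s$ and act $a$. The function $I_n(\pi_{sa})(s')$ is Borel in $(s,a,s')$. By (E) there is a rule $f$ such that

$$I_{n+1}(\pi)(s)\le\int[r(s,f(s),s')+\beta v(s,s')]\,q_f(ds'\mid s),$$

where $v(s,s')=I_n(\pi_{s,f(s)})(s')$. For each rational $t$, let $\varphi_t$ satisfy (1) for $q_f$ and the set $\{v>t\}$. Put

$$u(s')=\sup_t v(\varphi_t(s'),s').$$

For every $s$ we have $v(s,s')\le u(s')$ for $q_f(\cdot\mid s)$-almost all $s'$. Hence $I_{n+1}(\pi)\le T_fu$.

Now $v(\varphi_t(s'),s')=I_n(\pi^t)(s')$, where $\pi^t$ is the plan that follows $\pi$ from an invented first day:

$$\pi^t_j(\cdot\mid s_1,a_1,\dots,s_j)=\pi_{j+1}(\cdot\mid\varphi_t(s_1),f(\varphi_t(s_1)),s_1,a_1,\dots,s_j).$$

By the induction hypothesis $u\in\mathcal U$, so $I_{n+1}(\pi)\in\mathcal U$. This proves (a).

Assume (b), and fix a rule $f$ and a Borel $B\subset S\times S$. Let the reward for act $(a,c)$ in state $s$ be

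$$1_B(c,s)-(1-\beta)^{-1}1_{\{a\ne f(s)\}}.$$

For Borel $g:S\to S$, put $D_g=\{s:(g(s),s)\in B\}$. For Borel $D$, let $V(D)$ be the expected discounted number of visits to $D$ under $q_f$, as a function of the initial state. The rule $(f,g)$ returns $V(D_g)$. No rule $(f',g)$ returns more. Indeed its operator $T$ satisfies $TV(D_g)=V(D_g)$ where $f'=f$, and $TV(D_g)\le0$ elsewhere.

Consider the plan that uses $(f,g)$, except that on the second day it takes $c=s_1$ if $(s_1,s_2)\in B$. Its return is $V(D_g)+\beta e_g$, where

$$e_g(s)=q_f(\{s':(s,s')\in B,\ s'\notin D_g\}\mid s).$$

By (b), for every $\epsilon>0$ there is a $g'$ with $V(D_{g'})\ge V(D_g)+\beta e_g-\epsilon$. Changing $g'$ to $g$ on $D_g$, we may suppose $D_{g'}\supset D_g$. Repetition gives $g_1,g_2,\dots$ with increasing sets $D_n=D_{g_n}$ and

$$\beta e_{g_n}\le V(D_{n+1})-V(D_n)+1/n.$$

The right side tends to 0 at each state. Let $\varphi(s)=g_n(s)$ for the first $n$ with $s\in D_n$, and let $\varphi$ be constant off $\bigcup D_n$. Then $e_\varphi\le e_{g_n}$ for all $n$. So $e_\varphi=0$, which is (1).

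**5. Sufficiency of the chain condition.**

THEOREM 2. *A kernel satisfying the chain condition is retraceable. Hence $q$ is adequate if every $q_f$ satisfies the chain condition.*

PROOF. Call a subset of a transparent set *negligible*. Let $\mathcal A$ be the $\sigma$-field of sets that differ from Borel sets by negligible sets. Given $E\subset Y$, take a maximal family of disjoint opaque sets not meeting $E$. It is countable, so the complement $E^*$ of its union is Borel. A member of $\mathcal A$ contained in $E^*\setminus E$ is the union of a negligible set and a Borel set, and the latter is transparent by maximality. Thus (C) applies, and $\mathcal A$ contains the analytic sets.

Given $B$, the function $\psi$ of (B) is therefore $\mathcal A$-measurable. Since the Borel $\sigma$-field of $X$ is countably generated, $\psi$ agrees with a Borel function $\varphi_0$ outside some transparent set $N$. Let $\varphi_1,\varphi_2,\dots$ be a list for $N$. Put $\varphi(y)=\varphi_n(y)$ for the first $n\ge0$ with $(\varphi_n(y),y)\in B$, and $\varphi(y)=\varphi_0(y)$ if there is none.

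Suppose $(x,y)\in B$. If $y\notin N$, then $n=0$ qualifies. If $y\in N$, some $n$ qualifies whenever $x$ is on the list. This proves (1).

**6. A necessary condition.** Denote the coordinates of $S\times A\times S$ by $\sigma,\alpha,\sigma'$. A finite measure $m$ on this space is *diffuse* if $m\{\sigma=\varphi(\sigma')\}=0$ for every Borel $\varphi:S\to S$. By (A), this means that the conditional distribution of $\sigma$ given $\sigma'$ has no atoms, almost surely.

A measure on $S$ is *ambiguous* if it is the distribution of $\sigma'$ under a diffuse $m$ such that $m\le pq$ for some $p\in P(S\times A)$. For given $p$, the largest such $m$ is the restriction of $pq$ to the event that $\sigma$ is not an atom of its posterior. So the next theorem is the first assertion of result (3).

THEOREM 3. *If $q$ is adequate, all ambiguous measures are absolutely continuous with respect to one $\lambda\in P(S)$.*

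PROOF. Suppose there is no such $\lambda$. We construct disjoint sets $Y_z$ of states, each of which is reached in nearly the same way from many sources $K_{z,w}$. The label $w$ is known yesterday and lost today, and this will contradict Theorem 1(c). Write $X=S\times A$, and regard $\sigma$ as a function on $X$.

*Step 1. Preparation.* Countably many finite measures have a common dominating probability. So by transfinite induction we can choose, for each countable ordinal $i$, a non-zero diffuse $m^i\le p^iq$ whose second marginal $\nu^i$ is singular to all earlier ones.

Restrict $m^i$ to the $x$ at which $dm^i_1/dp^i\ge1/M$, with the integer $M$ so large that the result is not zero, and normalize. Keep uncountably many $i$ having the same $M$. We then have uncountably many diffuse probabilities $m=m^i$, with mutually singular second marginals $\nu^i$, such that

$$m\le M\,m_1q.\tag{2}$$

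Diffuseness and (2) persist when $m$ is multiplied by a bounded non-negative Borel function of $x$.

$S$ is uncountable, so we identify it with $\Delta$ and give $P(S)$ the weak topology. Apply (D) to the graph of $x\mapsto(\sigma(x),q(\cdot\mid x))$. This identifies $X$ with a closed subset of $\mathbb N^{\mathbb N}$ on which $\sigma$ and $q(\cdot\mid x)$ are continuous. An *$n$-cylinder* is obtained by fixing the first $n$ coordinates.

Say that a clopen $K\subset X$ *serves* $i$ if there is a bounded Borel $u\ge0$ on $X$, vanishing off $K$, with $\|(um^i)_2-\nu^i\|<1/4$. Clearly $X$ serves every $i$.

*Step 2. Splitting.* Suppose $K$ serves $i$, and let $n$ be given. We claim there are distinct $n$-cylinders $G_1,\dots,G_J$ of $X$, and a partition of $S$ into clopen sets $S_{je}$ ($j\le J$, $e\le4$), such that each of the four sets

$$K^e=K\cap\bigcup_j\bigl(G_j\cap\sigma^{-1}(S_{je})\bigr)$$

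serves $i$.

Let $m=um^i$, and choose the $G_j$ to carry all but $\delta$ of $m$. Give each $l$-cylinder $H$ of $S$ a label $(j,e)$, independently and uniformly among the $4J$ labels. Let $S_{je}$ be the union of the $H$ so labelled. Let $b_H(y)$ and $b_{jH}(y)$ be the conditional $m$-probabilities of $\sigma^{-1}(H)$ and $G_j\cap\sigma^{-1}(H)$, given $\sigma'=y$. The second marginal of $4J1_{K^e}m$ has density

$$4J\sum_{j,H}b_{jH}(y)\,1_{\{H\text{ has label }(j,e)\}}$$

with respect to $m_2$. Over the random labels, the mean of this density is the conditional probability of $\bigcup G_j$. Its variance is at most $4J\sum_Hb_H(y)^2\le4J\max_Hb_H(y)$. Since $m$ is diffuse, this bound tends to 0 almost everywhere as $l\to\infty$.

By bounded convergence, for large $l$ some labelling puts all four marginals within $2\delta$ of $m_2$. For small $\delta$ this proves the claim.

*Step 3. The construction.* For binary words $t,v$ of equal length we define uncountable sets $\Lambda_t$ of indices, clopen $Y_t\subset S$, and clopen $K_{t,v}\subset X$, such that

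$$K_{t,v}\text{ serves }i\quad\text{and}\quad\nu^i(Y_t)>3/4\qquad\text{for all }i\in\Lambda_t.$$

For the empty word take all the indices, $S$, and $X$.

Suppose the sets are defined for length $n-1$, and fix $t$. For each $i\in\Lambda_t$, apply Step 2, with $n$-cylinders, to every $K_{t,v}$. There are only countably many possible outcomes, so after shrinking $\Lambda_t$ we may suppose the outcome is the same for all $i$. Name the four pieces of $K_{t,v}$ as $K_{t0,v0},K_{t0,v1},K_{t1,v0},K_{t1,v1}$.

Next choose distinct $i_0,i_1\in\Lambda_t$ such that $\nu^{i_0},\nu^{i_1}$ are condensation points of $\{\nu^i:i\in\Lambda_t\}$. These two measures are singular, so there are disjoint clopen $Y_{t0},Y_{t1}\subset Y_t$ with $\nu^{i_b}(Y_{tb})>3/4$ for $b=0,1$. Let $\Lambda_{tb}$ consist of the $i\in\Lambda_t$ such that $\nu^i(Y_{tb})>3/4$ and $\nu^i$ is within $2^{-n}$ of $\nu^{i_b}$, in a fixed metric for $P(S)$.

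For $z,w\in\Delta$, put $Y_z=\bigcap_nY_{z|n}$ and $K_{z,w}=\bigcap_nK_{z|n,w|n}$. The measures $\nu^i$, $i\in\Lambda_{z|n}$, converge as $n\to\infty$ to a probability $\nu_z$. It is continuous in $z$, and $\nu_z(Y_z)\ge3/4$.

The sets $K_{t,v}$ of length $n$ lie in finitely many $n$-cylinders. Hence a sequence whose $n$th term belongs to one of them has a convergent subsequence, and $K=\bigcup_{z,w}K_{z,w}$ is compact.

The map $\sigma$ is one-to-one on $K$. Indeed, at some stage two distinct points of $K$ belong to the same parent set but receive different labels $(j,e)$, so their images lie in different $S_{je}$. Therefore $K$ is part of the graph of a rule $f$.

*Step 4. Every source covers its target.* We show that for all $z,w$ and all compact $E\subset S$,

$$\nu_z(E)>1/2\quad\text{implies}\quad q(E\mid x)>0\ \text{ for some }x\in K_{z,w}.\tag{3}$$

Let clopen sets $U_n$ decrease to $E$. For each $n$ there are $n'\ge n$ and $i\in\Lambda_{z|n'}$ with $\nu^i(U_n)>1/2$. Since $K_{z|n',w|n'}$ serves $i$, the corresponding $m=um^i$ has mass less than $5/4$, and $m_2(U_n)>1/4$. By (2), some $x_n\in K_{z|n',w|n'}$ has $q(U_n\mid x_n)\ge1/(5M)$.

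A limit point $x$ of the $x_n$ lies in $K_{z,w}$. By continuity $q(U_n\mid x)\ge1/(5M)$ for every $n$, which proves (3).

*Step 5. The contradiction.* Put

$$B=\bigcup_{(z,w)\in F}\sigma(K_{z,w})\times Y_z.$$

This set is Borel, because $(z,w)$ is a continuous function on the compact set $\sigma(K)$, and $z$ is a continuous function on the compact set $\bigcup Y_z$. Let $\varphi$ satisfy (1) for $q_f$ and $B$, and put $D=\{y:(\varphi(y),y)\in B\}$.

If $z\notin F_1$, then $D\cap Y_z$ is empty. If $(z,w)\in F$, then $q(Y_z\setminus D\mid x)=0$ for all $x\in K_{z,w}$. By (3) and inner regularity, $\nu_z(Y_z\setminus D)\le1/2$, so $\nu_z(D\cap Y_z)\ge1/4$. Thus

$$F_1=\{z:\nu_z(D\cap Y_z)>0\},$$

which is a Borel set. This contradiction completes the proof.

The construction of the $Y_z$ is modelled on that of Burgess and Mauldin [6] for orthogonal measures. The next example adapts an argument of Blackwell [4]; see also [12].

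EXAMPLE 1. (An inadequate law with no non-zero ambiguous measure). Let $W$ be the Borel set of triples $x=(w,g,(I_k))$, where $w,g\in\Delta$ and $I_1,I_2,\dots$ is a partition of $\mathbb N$ into consecutive non-empty finite intervals. Fix a Borel injection of $W$ into $\Delta$. Let $x^*\in\Delta$ repeat each digit of the image of $x$ infinitely often, on a schedule that does not depend on $x$.

There is one act, and $S$ is the disjoint union of $\Delta\times W$ and $\Delta\times\Delta$. States of the second kind are absorbing. From $(z,x)$ the system moves to $(z,y)$, where, independently for each $k$, $y=g$ on $I_k$ with probability $1/k$, and $y=x^*$ on $I_k$ otherwise.

Under any prior on $\Delta\times W$, $y(n)-x^*(n)\to0$ in probability. So $x$ is almost surely a Borel function of $y$. Every $pq$ is thus carried by two graphs, and every ambiguous measure is zero.

On the other hand, $y$ almost surely agrees with $g$ on infinitely many $I_k$. Given increasing closed nowhere dense sets, we can choose $I_k$ and $g$ successively so that agreement with $g$ on $I_k$ excludes $y$ from the $k$th set. Hence, for any $w$ and any meager set, there is an $x$ with first component $w$ under which $y$ almost surely avoids that set.

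Let $B$ consist of the pairs $((z,x),(z,y))$ with $(z,w)\in F$. Suppose $\varphi$ satisfies (1), and put $D=\{s':(\varphi(s'),s')\in B\}$. The section $\{y:(z,y)\in D\}$ is empty for $z\notin F_1$ and non-meager for $z\in F_1$. But the set of $z$ at which a Borel set has a non-meager section is Borel [9, 16.1]. So the law is not adequate.

**7. Laws built from atoms and densities.** A kernel $k$ from $S\times A$ to $S$ is *fibred* if there is a Borel map $h$ of $S$ into a Borel set, whose level sets we call *fibres*, such that

(i) each $k(\cdot\mid s,a)$ is carried by countably many fibres;

(ii) for each fibre $\Phi$, the restrictions to $\Phi$ of all the $k(\cdot\mid s,a)$ are absolutely continuous with respect to one probability $\kappa_\Phi$.

Discrete kernels are fibred, with $h$ the identity. Kernels with densities are fibred, with $h$ constant. So are kernels that move some coordinates deterministically and give the rest a density. A fibre $\Phi$ is *crowded* if there are uncountably many $s$ for which $k(\Phi\mid s,a)>0$ for some $a$.

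THEOREM 4. *Let $q=\sum_nk_n$, where each $k_n$ is fibred by its own map $h_n$. The following are equivalent.*

(a) *Each $k_n$ has only countably many crowded fibres.*

(b) *Every $q_f$ satisfies the chain condition.*

(c) *$q$ is adequate.*

(d) *The ambiguous measures have a common dominating probability.*

PROOF. Assume (a). Let $\lambda$ be a probability dominating the $\kappa_\Phi$ for all crowded fibres of all the $k_n$. Fix a $\lambda$-null Borel set $N$, a rule $f$, and $n$.

The part of $N$ in crowded fibres of $k_n$ is null for every $k_n(\cdot\mid s,f(s))$. Consider the pairs $(s,y)$ such that the fibre $\Phi$ through $y$ is not crowded and $k_n(\Phi\mid s,f(s))>0$. They form a Borel set with countable $y$-sections. By (i) and (A), the rest of $N$ is transparent for the kernel $k_n(\cdot\mid s,f(s))$. Thus $N$ is transparent for $q_f$, and (b) follows.

By Theorems 2 and 3, (b) implies (c) and (c) implies (d).

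Assume (d), with dominating probability $\lambda$, and let $\Phi$ be crowded for $k_n$. The Borel set $\{(s,a):k_n(\Phi\mid s,a)>0\}$ has uncountable projection on $S$. By (D) and (B), it carries a probability $p$ whose marginal on $S$ has no atoms. The restriction of $pk_n$ to $\{\sigma'\in\Phi\}$ is non-zero and absolutely continuous with respect to $p\times\kappa_\Phi$. It is therefore diffuse, so $\lambda(\Phi)>0$. Only countably many fibres of $h_n$ can have positive measure, which gives (a).

COROLLARY. *If every $q(\cdot\mid s,a)$ is discrete, $q$ is adequate if and only if there are only countably many $s'$ for which the set $\{s:q(\{s'\}\mid s,a)>0\text{ for some }a\}$ is uncountable.*

Blackwell's Theorem 7 limits the number of ways to leave a state. The Corollary limits the number of states from which one can enter it.

EXAMPLE 2. (Linear systems). Let $s'=Ls+Ga+\xi$, with $s\in R^d$ and $a\in R^k$, where $\xi$ has a density on a linear subspace $V$, possibly $\{0\}$. Take the cosets of $V$ as fibres. If $L$ is invertible, $G=0$ and $V=\{0\}$, no fibre is crowded. Otherwise $L^{-1}(V+\operatorname{range}G)\ne\{0\}$, and every fibre that can be reached is crowded. So, outside the invertible deterministic case, the law is adequate if and only if $V$ contains the ranges of $L$ and $G$.

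**8. Singular laws and random walks.** Let a point in the plane take a unit step in a uniformly random direction. Distinct starting points give mutually singular distributions, and every destination has a whole circle of possible predecessors. Nevertheless this law is adequate. The reason is that a point which lands in a given set of area zero almost surely reveals where it came from.

For curves in the plane, this phenomenon is expressed by the tangent fields of null sets found by Alberti, Csörnyei and Preiss [1]. We prove the version we need directly. The hypothesis is a transversality condition of the kind used in [16], and the appeal to the minimax theorem is suggested by the use of Rainwater's lemma in [2]. In Theorem 5, $|\cdot|$ is the maximum norm.

THEOREM 5. *Let $k$ be a kernel from $X$ to $R^d$. Suppose any two distinct points of $X$ have open neighbourhoods $U,U'$ for which there is a constant $c$ such that*

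$$[k(\cdot\mid x)\times k(\cdot\mid x')]\{(y,y'):|y-y'|\le\delta\}\le c\delta^d\tag{4}$$

*for all $x\in U$, $x'\in U'$, $\delta>0$. Then every Borel set $N$ of Lebesgue measure zero is transparent.*

PROOF. Fix $U,U'$ as in (4). We first partition $N$ into Borel sets $N^0,N^1$ such that $k(N^0\mid x)=0$ on $U$ and $k(N^1\mid x')=0$ on $U'$.

Cover each point of $N$ infinitely often by a sequence of half-open dyadic cubes of finite total volume. Grouping these gives $N\subset\limsup V_n$, where $V_n$ is a finite union of dyadic cubes and has volume at most $4^{-n}$. Divide $V_n$ into disjoint cubes $Q$ of a common side $\delta$.

Let $p,p'$ be finitely supported probabilities on $U,U'$. Put $a_Q=\int k(Q\mid x)\,dp$ and $b_Q=\int k(Q\mid x')\,dp'$. By (4), $\sum a_Qb_Q\le c\delta^d$. There are at most $4^{-n}\delta^{-d}$ cubes, so the Schwarz inequality gives

$$\sum_Q\min(a_Q,b_Q)\le\sum_Q(a_Qb_Q)^{1/2}\le c^{1/2}2^{-n}.$$

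The left side is the minimum of $\sum[t_Qa_Q+(1-t_Q)b_Q]$ over $t_Q\in[0,1]$. The vectors $(a_Q,b_Q)_Q$ form a bounded convex set in a finite-dimensional space. By the minimax theorem, a single choice of the $t_Q$ achieves the bound $c^{1/2}2^{-n}$ for all $p,p'$.

Let $V_n^0$ be the union of the cubes with $t_Q\ge1/2$, and $V_n^1$ the union of the others. Then

$$k(V_n^0\mid x)+k(V_n^1\mid x')\le2c^{1/2}2^{-n}\qquad(x\in U,\ x'\in U').$$

By the Borel–Cantelli lemma, $N^0=N\cap\limsup V_n^0$ and $N^1=N\setminus N^0$ are as required.

Now cover the pairs of distinct points of $X$ by countably many products $U_j\times U_j'$, with corresponding partitions $N_j^0,N_j^1$. Let $B$ be the set of $(x,y)\in X\times N$ that lie in none of the sets $U_j\times N_j^0$ and $U_j'\times N_j^1$. For every $x$, $k(\cdot\mid x)$-almost every $y\in N$ has $(x,y)\in B$. Each $B^y$ contains at most one point, since two points would put $y$ outside both $N_j^0$ and $N_j^1$ for some $j$. By (A), $N$ is transparent.

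A *walk* has $S=R^d$, a non-empty Borel $A\subset R^d$, and motion $s'=s+a+\xi$, where the step $\xi$ has distribution $\mu$. An ordinary random walk has $A=\{0\}$. We write $\tilde\mu$ for the reflection of $\mu$ in the origin. Absolute continuity and singularity now refer to Lebesgue measure.

THEOREM 6. (a) *If $A$ is uncountable, the walk is adequate if and only if $\mu$ is absolutely continuous.*

(b) *Let $A$ be countable. The walk is adequate if $\mu=\sum\mu_n$, where each $\mu_n*\tilde\mu_n$ has a locally bounded density on $R^d\setminus\{0\}$.*

(c) *Let $A$ be countable, and let $\xi=\sum\xi_i$ be an almost surely convergent series of independent discrete random vectors. The walk is adequate if and only if $\mu$ is discrete or absolutely continuous.*

(d) *If the continuous part of $\mu$ gives positive mass to a hyperplane, the walk is not adequate.*

PROOF. We first show that *every ambiguous measure of an adequate walk is absolutely continuous*. Translates of ambiguous measures are ambiguous. If one of them charged a Lebesgue null set $N$, the $\lambda$ of Theorem 3 would have $\lambda(N+z)>0$ for every $z$. But $\int\lambda(N+z)\,dz=0$ by Fubini's theorem.

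(a) Sufficiency is Theorem 4 with a single fibre. For necessity, give $\alpha$ a distribution on $A$ without atoms, and put $\sigma=-\alpha$. Then $\sigma'=\xi$ is independent of $\sigma$, so $\mu$ itself is ambiguous.

(b) For each $n$ and $a$, the kernel $\mu_n(\cdot-s-a)$ satisfies (4). Every $q_f$ is bounded by the sum of these countably many kernels. By Theorem 5, all Lebesgue null Borel sets are transparent for $q_f$, and Theorem 2 applies.

(c) If $\mu$ is discrete or absolutely continuous, Theorem 4 applies. Otherwise $\mu$ is continuous and singular, by the law of pure types [8]. We construct a non-zero singular ambiguous measure.

Every tail of $\sum\xi_i$ has a continuous distribution, since the partial sums are discrete. Let $\eta$ be the sum of a block of consecutive terms, and $\eta'$ an independent copy. If the block starts late, $\eta'$ is small in probability. If it also ends late enough, $\Pr(\eta=\eta')\le1/2$.

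We choose successive disjoint blocks with sums $\eta_n$ and copies $\eta_n'$, the copies being independent of each other and of all the $\xi_i$. Suppose $n$ blocks have been chosen, and put $\sigma_n=\eta_1'+\dots+\eta_n'$. Since $\sigma_n$ is discrete, $\sigma_n+\xi$ has a singular distribution. Choose a compact null set $K_n$ with $\Pr(\sigma_n+\xi\notin K_n)<2^{-n}$. Choose a positive $\delta_n\le\delta_{n-1}/2$ so that the closed $\delta_n$-neighbourhood of $K_n$ has volume less than $2^{-n}$. Then choose the next block so that

$$\Pr(|\eta'_{n+1}|>\delta_n/2)<2^{-n},\qquad\Pr(\eta_{n+1}=\eta'_{n+1})\le1/2.$$

Almost surely $\sigma=\lim\sigma_n$ exists, and $\sigma+\xi$ lies in all but finitely many of these neighbourhoods. So $\sigma+\xi$ has a singular distribution.

Condition on the terms $\xi_i$ outside the blocks and on the unordered pairs $\{\eta_n,\eta_n'\}$. These determine $\sigma+\xi$. Conditionally, the $\eta_n'$ are independent and uniform on their pairs, and almost surely infinitely many pairs have two distinct elements. By Lévy's theorem [10], a convergent series of independent discrete variables has no atom if the product of their largest atoms is zero. Applying this to a linear functional that separates the two elements of each such pair, we see that $\sigma$ has no conditional atoms.

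Hence $\Pr(\sigma=\varphi(\sigma+\xi))=0$ for every Borel $\varphi$. With a constant act, a translate of the distribution of $\sigma+\xi$ is therefore ambiguous.

(d) Let $\mu_0\neq0$ be the continuous part of $\mu$ restricted to a translate of the linear hyperplane $H$. Use a constant act $a$, and give $\sigma$ a density $\gamma$ on $H$. The part of $pq$ in which the step comes from $\mu_0$ gives the event $\{\sigma=\varphi(\sigma')\}$ the mass

$$\int\!\!\int1_{\{y-a-\xi=\varphi(y)\}}\,\gamma(y-a-\xi)\,\mu_0(d\xi)\,dy,$$

where $y$ ranges over a translate of $H$. This is zero, because $\mu_0$ has no atoms. So there is a non-zero ambiguous measure carried by a hyperplane, and it is singular.

EXAMPLE 3. (Isotropic steps). Take $A$ countable, and let $\mu$ be any rotation-invariant probability on $R^d$, $d\ge3$. Split $\mu$ into its mass at 0 and its restrictions to the shells $2^n\le|\xi|<2^{n+1}$, with the Euclidean norm. Two independent steps of lengths $\rho,\rho'$ satisfy

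$$|\xi-\xi'|^2=\rho^2+\rho'^2-2\rho\rho't,$$

where $t$ has a bounded density, proportional to $(1-t^2)^{(d-3)/2}$. So, for steps from one shell, $|\xi-\xi'|^2$ has a bounded density. By rotation invariance, $\xi-\xi'$ has a locally bounded density off the origin. The walk is adequate by (b).

Now let $\mu$ be uniform on the unit circle in the plane, and split it into four quarter arcs. On each arc, the map $(\theta,\theta')\mapsto e^{i\theta}-e^{i\theta'}$ is one-to-one off the diagonal. Its Jacobian $|\sin(\theta-\theta')|$ is bounded below wherever the image is bounded away from 0. So this walk too is adequate by (b). The same step, taken in $R^3$, gives an inadequate walk by (d).

EXAMPLE 4. (Bernoulli convolutions). On the line, let $A=\{0\}$ and $\xi=\sum\pm\theta^n$, with independent fair signs and $0<\theta<1$. By (c), the walk is adequate exactly when $\xi$ has a density. It is therefore adequate for almost every $\theta\in(1/2,1)$, by [16]. It is inadequate for $\theta<1/2$ and, by [7], for $\theta=(\sqrt5-1)/2$.

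REMARKS. For an adequate law, an $\epsilon$-optimal plan yields an $\epsilon'$-optimal stationary plan for every $\epsilon'>\epsilon$, in place of the $\epsilon/(1-\beta)$ of [3, Theorem 6(c)]. Every law shown here to be adequate satisfies the chain condition; whether all adequate laws do is left open. We have also not decided whether every rotation-invariant walk in the plane is adequate.
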